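\documentclass[a4paper]{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{argmax}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[From discontinuous algorithms to deep neural networks]{On the transfer of polyhedral guarantees from discontinuous algorithms to deep neural networks}
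\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Procedures such as ENO interpolation and greedy sparse recovery are discontinuous, so no ReLU network computes them. We prove that ReLU networks of polynomial size can nevertheless inherit their guarantees. Consider a scale-invariant problem that is described by linear inequalities with integer coefficients of polynomial bit length, and whose sets of correct answers are nonempty, closed, convex and lower semicontinuous in the input. Every polynomial-time algorithm that solves it on integer inputs, with a common output denominator of polynomial bit length, yields a ReLU network of polynomial size that solves it on all real inputs. This is an efficient polyhedral version of Michael's selection theorem, and the condition on the denominator is necessary for rational weights. We prove analogous results for exact classification and for robust recovery. As applications, we obtain pure ReLU networks with the error bounds of ENO and second-order ENO-SR, and networks of polynomial size that, with high probability, recover all sparse vectors exactly from an optimal order of random sign measurements.
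\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The most successful procedures for recovering rough functions and sparse signals make discrete decisions. The essentially non-oscillatory (ENO) procedure chooses a stencil, \cite{HEOC}. Its variant with sub-cell resolution (ENO-SR) decides on which side of a singularity a point lies, \cite{Harten,ACDD}. Greedy methods in compressed sensing choose a support, \cite{FR}. The output of each of these procedures jumps when a decision changes. What makes them valuable is a guarantee that holds for all inputs and at all scales: they are exact on a model class, and their error is proportional to the deviation from that class.

Deep neural networks with ReLU activation are often trained to replace such procedures, and one would like to know whether a network of reasonable size can offer the same guarantees. De Ryck, Mishra and Ray \cite{DMR} showed that the \emph{decisions} of ENO and of a second-order ENO-SR method can be read off exactly from the scores of a ReLU network. They also observed that the interpolated \emph{values} cannot be computed in this way, because networks are continuous, and asked how much of ENO a pure ReLU network can retain, \cite[Remark 4.4]{DMR}. Their network for ENO-SR retains second-order accuracy only up to a fixed additive error, \cite[Theorem 5.4]{DMR}. The situation in sparse recovery is similar. Networks obtained by unrolling an iterative solver leave an additional error that decays with the depth, \cite{CAH}, and the scale-invariant ReLU decoders of \cite{BHK} come without a polynomial bound on their size.

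General results on turning algorithms into networks concern continuous functions. An efficiently computable Lipschitz function on a cube can be approximated to exponential accuracy by a small network, \cite{FGHS}. Certain conditional statements with continuous output can be compiled exactly, \cite{Huy}. Hertrich and Sering \cite{HS} asked whether every efficiently computable continuous piecewise linear function has a small exact network, see also \cite{HL}. Very recently, such networks were derived from efficient optimization algorithms for support functions of polytopes, including the matching polytope, \cite{VEF}. These results do not apply to the procedures above. Here, no continuous function is given. We only have a set of acceptable answers for each input, which may be hard to describe, and an algorithm that picks one of them in a discontinuous manner.

Michael's selection theorem \cite{Michael} states that a continuous choice \emph{exists} if the sets of acceptable answers are nonempty, closed, convex and lower semicontinuous in the input. The subject of this paper is the cost of such a choice. Throughout, problems are scale invariant and are described by linear inequalities with integer coefficients of polynomial bit length. The number of inequalities is unrestricted. In this setting, our contributions are as follows.
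\begin{itemize}
\item Under the hypotheses of Michael's theorem, every polynomial-time algorithm that is correct on integer inputs, and whose outputs have a common denominator of polynomial bit length, yields a ReLU network of polynomial size that is correct on all real inputs (Theorem \ref{thm:selection}). Stated for Boolean circuits, this is an equivalence (Corollary \ref{cor:iff}).
\item A polynomial-time classifier is given exactly, ties included, by the first maximal score of a polynomial-size ReLU network if and only if it is lower semicontinuous (Theorem \ref{thm:class}).
\item A polynomial-time robust decoder for a polyhedral model can be replaced by a ReLU network of polynomial size, with an arbitrarily small relative loss in its constant and without additive error. This requires a common denominator on the model alone, which is also necessary (Theorem \ref{thm:recovery}).
\item In particular, pure ReLU networks attain the mesh-uniform error bounds of ENO and second-order ENO-SR at cell midpoints, with unchanged constants (Corollary \ref{cor:eno}). For a random sign matrix, with high probability, a network of polynomial size recovers all sparse vectors exactly and is instance optimal (Corollary \ref{cor:cs}).
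\end{itemize}
All of these rest on one construction (Theorem \ref{thm:decomp}). It is a ReLU network that writes any real vector as a nonnegative combination of short integer vectors, none of which contradicts the input in any linear comparison with bounded integer coefficients. A discontinuous decomposition of this kind is due to Frank and Tardos \cite{FT}. We show that it can be made continuous at polynomial cost. One can then run an arbitrary algorithm on the integer vectors and combine the results with the same weights, which preserves convex constraints.

\section{Deep neural networks}\label{sec:DNN}

We write $\abs{x}$ for the maximum norm, $\norm{x}$ for the Euclidean norm and $t_+=\max\{t,0\}$. A \emph{ReLU network} (or ReLU DNN) is an alternating composition of affine maps with rational coefficients and of the componentwise map $t\mapsto t_+$, beginning and ending with an affine map. It is \emph{bias-free} if all the affine maps are linear. Its \emph{size} is the number of bits needed to write down all its coefficients. The symbol $\poly(\cdot)$ denotes a quantity bounded by a universal polynomial in its arguments.

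Since $t=t_+-(-t)_+$ and $\max\{s,t\}=s+(t-s)_+$, any list of instructions that form rational linear combinations, maxima, minima and absolute values is a bias-free ReLU network, of size polynomial in the length of the list. We describe all networks by such lists.

A bias-free network has no access to the number $1$, so bits have to be represented relative to a variable unit. We say that a word $(\beta_1,\ldots,\beta_k)\in\{0,1\}^k$ is \emph{stored at scale} $t\geq0$ if the numbers $t,t\beta_1,\ldots,t\beta_k$ have been computed. For $t=0$, the word is immaterial. Integer vectors are identified with words in two's complement notation.

\begin{lemma}\label{lem:logic}
Let a word $\beta$ be stored at scale $t$, and let $F$ be computed by a Boolean circuit with $T$ gates, inputs and outputs included. A bias-free network of size $\poly(T)$ stores $F(\beta)$ at any given scale $s\in[0,t]$. If $F(\beta)$ is an integer vector, it also computes $sF(\beta)$.
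\end{lemma}
\begin{proof}
We have $s\beta_i=\min\{s,t\beta_i\}$. At scale $s$, negation is $\alpha\mapsto s-\alpha$ and conjunction is the minimum. Finally, an integer is a fixed linear combination of its bits.
\end{proof}

Polynomial-time algorithms give Boolean circuits of polynomial size, so they can be run on stored words. To obtain stored words from a real input, we use bit extraction on several shifted grids, a well-known device, see for instance \cite{FGHS,LSYZ}. We need a version that reproduces the input exactly.

\begin{lemma}\label{lem:local}
Let $R$ be a power of two and $J_0=2n(n+1)$. There is a bias-free network of size $\poly(n,\log R)$ that computes from $x\in\R^n$ numbers $\lambda_1,\ldots,\lambda_{J_0}\geq0$ and stores vectors $q_j\in\Z^n$ at scale $\lambda_j$, such that
\begin{equation}\label{eq:local}
x=\sum_j\lambda_jq_j,\qquad \sum_j\lambda_j=\frac{\abs{x}}{R},\qquad \Big|q_j-\frac{Rx}{\abs{x}}\Big|\leq n+1\quad\text{if }\lambda_j>0 .
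\end{equation}
\end{lemma}
\begin{proof}
A bias-free network maps $0$ to $0$, so let $r=\abs{x}>0$. Write $R=2^\beta$ and $M=4(n+1)$.

\textbf{Step 1.} For $0\leq l\leq n$ and $1\leq i\leq n$, put
\[
\xi_{l,i}=Rx_i+\Big(R+\frac{l}{n+1}\Big)r\in[0,2^{\beta+2}r).
\]
The folds $\xi\mapsto\abs{\xi-2^kr}$, applied for $k=\beta+1,\ldots,0$, preserve the distance to $r\Z$ and end in $[0,r]$. Hence the network can compute
\[
\rho_l=\min_i\dist(\xi_{l,i},r\Z),\qquad w_l=\min\Big\{(M\rho_l-r)_+,\ r-\sum_{l'<l}w_{l'}\Big\}.
\]
For each $i$, at most one $l$ satisfies $\dist(\xi_{l,i},r\Z)<2r/M$. So $\rho_l\geq2r/M$ for some $l$. It follows that $w_l\geq0$ and $\sum_lw_l=r$.

\textbf{Step 2.} Starting from $\xi=\xi_{l,i}$, compute for $k=\beta+1,\ldots,0$
\[
g_k=\min\{r,M(\xi-2^kr)_+\},\qquad \xi\leftarrow\xi-2^kg_k .
\]
If $w_l>0$, then $\dist(\xi_{l,i},r\Z)>r/M$, and by induction the numbers $g_k/r$ are the binary digits of $\lfloor\xi_{l,i}/r\rfloor$. Thus the numbers $\min\{w_l,g_k\}$ store these digits at scale $w_l$, also when $w_l=0$. By Lemma \ref{lem:logic}, we can store the vector $p_l=(\lfloor\xi_{l,i}/r\rfloor-R)_i$ at scale $w_l$. It satisfies $\abs{p_l-Rx/r}\leq1$.

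\textbf{Step 3.} The vector $v=Rx-\sum_lw_lp_l$ satisfies $\abs{v}\leq\sum_lw_l$. Let $v_l$ be obtained by clipping each entry of $v-\sum_{l'<l}v_{l'}$ to $[-w_l,w_l]$. Then $v=\sum_lv_l$ and, with the unit vectors $e_i$,
\[
x=\frac1R\sum_l(w_lp_l+v_l)=\sum_{l=0}^n\sum_{i=1}^n\sum_{\pm}\frac{w_l\pm v_{l,i}}{2nR}\,(p_l\pm ne_i).
\]
This decomposition satisfies \eqref{eq:local}. Its coefficients lie in $[0,w_l]$, so Lemma \ref{lem:logic} stores the vectors at the required scales.
\end{proof}

\section{Polyhedral framework for discontinuous algorithms}\label{sec:framework}

In this section, we describe the guarantees that we wish to preserve and collect the tools that we need.

\subsection{Cells and problems}
Let $H\geq1$ be an integer. For $x,z\in\R^n$, we write
\begin{align*}
z\sim x\quad&\text{if}\quad \sign(a\cdot z)=\sign(a\cdot x)&&\text{for all $a\in\Z^n$ with $\abs{a}\leq H$},\\
z\preceq x\quad&\text{if}\quad \sign(a\cdot z)\in\{0,\sign(a\cdot x)\}&&\text{for all $a\in\Z^n$ with $\abs{a}\leq H$}.
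\end{align*}
The equivalence classes of $\sim$ are the \emph{cells of height $H$}. They are convex cones, and $\{0\}$ is one of them. If $z\preceq x$, then $z+tx\sim x$ for all $t>0$, so $z$ lies in the closure of the cell of $x$.

A \emph{cone of height $H$} is a set defined by inequalities $a\cdot x\geq0$ with $a\in\Z^n$ and $\abs{a}\leq H$. A \emph{function of height $H$} is a continuous function that agrees with a linear function on each cell of height $H$. All our size bounds are polynomial in $\log H$, so exponentially large heights are allowed.

A \emph{problem of height $H$} assigns to each input $x\in\R^n$ a set $\Phi(x)\subset\R^m$ of correct answers, such that $\{(x,y):y\in\Phi(x)\}$ is a union of cells of height $H$ in $\R^{n+m}$. We call $\Phi$ \emph{admissible} if
\begin{enumerate}
\item every $\Phi(x)$ is nonempty, closed and convex, and
\item $\Phi$ is lower semicontinuous: if $x_k\to x$ and $y\in\Phi(x)$, then there are $y_k\in\Phi(x_k)$ with $y_k\to y$.
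\end{enumerate}
A basic example is an error bound $\Phi(x)=[g(x),h(x)]$ with continuous, rational, homogeneous piecewise linear functions $g\leq h$. Another is exactness on a model: $\Phi(x)=\{g(x)\}$ on a union of cones and $\Phi(x)=\R^m$ elsewhere. We do not assume that $g$ or $h$ can be evaluated, or that the model can be recognized, in polynomial time.

\subsection{Auxiliary results}
The next three lemmas are consequences of standard linear algebra. We prove them in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:elim}
Let a subset of $\R^n\times\R^l$ be defined by finitely many homogeneous linear inequalities, strict or not, with integer coefficients bounded by $G\geq1$. Its projection to $\R^n$ is defined by such inequalities with coefficients bounded by $(l+1)!\,G^{l+1}$. If none of the given inequalities is strict, then none of the new ones is.
\end{lemma}

\begin{lemma}\label{lem:envelope}
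Let $\Sigma\subset\R^n\times\R^m$ be a nonempty union of cones of height $G$. Let $b\in\Z^m$ and the elements of a nonempty set $\mathcal{C}\subset\Z^n$ have entries bounded by $G$, and put
\[
h(x)=\inf_{(v,w)\in\Sigma}\Big(b\cdot w+\max_{c\in\mathcal{C}}c\cdot(x-v)\Big).
\]
If $h(0)>-\infty$, then $h$ is a function of height $2\big((n+m+1)!\,G^{n+m+1}\big)^2$.
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $a_1,\ldots,a_k\in\Z^n$ be linearly independent, with $\norm{a_i}\leq G$ and orthogonal complement $W$. In polynomial time, one can compute an integer matrix $P_W$ that depends only on $W$ and is a projection onto $W$. It satisfies
\[
\abs{v-P_Wv}\leq2^{\poly(n,\log G)}\max_i\abs{a_i\cdot v}\qquad\text{for all }v\in\R^n .
\]
For $k=0$, the maximum is read as zero.
\end{lemma}

We also use lattice basis reduction, in the following form.

\begin{proposition}[{\cite[(1.12) and (1.26)]{LLL}}]\label{prop:LLL}
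Given a basis of an integer lattice of rank $n$, one can compute in polynomial time a reduced basis $b_1,\ldots,b_n$ with the following property. If the lattice contains $k$ linearly independent vectors of length at most $L$, then $\norm{b_i}\leq2^{(n-1)/2}L$ for all $i\leq k$.
\end{proposition}

\section{Sign-preserving decomposition as a ReLU DNN}\label{sec:decomp}

The vectors $q_j$ of Lemma \ref{lem:local} point almost in the direction of $x$. However, a real input can be arbitrarily close to a hyperplane, and then no choice of $R$ keeps them all on the correct side. The following theorem removes this defect for all hyperplanes of height $H$ at once.

\begin{theorem}\label{thm:decomp}
Let $n,H\geq1$ and $J=2n^2(n+1)$. There are an integer $B=B(n,H)\leq\poly(n,\log H)$ and a bias-free ReLU network of size $\poly(n,\log H)$ with the following properties. From any $x\in\R^n$, it computes weights $\mu_1,\ldots,\mu_J\geq0$ and stores nodes $z_j\in\Z^n$, with $B$-bit entries, at scale $\mu_j$, such that
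\begin{enumerate}
\item[(i)] $x=\sum_j\mu_jz_j$,
\item[(ii)] $z_j\preceq x$ whenever $\mu_j>0$,
\item[(iii)] if $x\neq0$, then $z_j\sim x$ for the largest $j$ with $\mu_j>0$.
\end{enumerate}
The network can be constructed in time $\poly(n,\log H)$.
\end{theorem}

\begin{proof}
We begin with the idea. The network works in stages $d=1,\ldots,n$. At the start of stage $d$, the direction of the current vector is not close to any rational subspace of small height and dimension less than $d$. So it is close to at most one such subspace $W$ of dimension $d$, and all the grid points $q_j$ that detect a subspace detect the same one. We project these points to $W$ and subtract multiples of them, until the remainder is no longer close to $W$ in relative terms. The amount subtracted decreases continuously to zero as one moves away from $W$. After stage $n$, nothing is left. The fact that hyperplanes of small height near a point can be treated together goes back to \cite{MadH}, and the detection of integer relations by lattice reduction to \cite{LLL}.

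\textbf{Step 1: parameters.} For $1\leq d\leq n+1$, let $G_d=8^{n(n+1-d)}nH$. Thus $G_d=8^nG_{d+1}$, and $\abs{a}\leq H$ implies $\norm{a}\leq G_{n+1}$. By Lemma \ref{lem:proj}, there is a power of two $\Gamma\geq4n^2G_1$ with $\log\Gamma\leq\poly(n,\log H)$ such that
\begin{equation}\label{eq:P}
\abs{v-P_Wv}\leq\Gamma\max_i\abs{a_i\cdot v}
\end{equation}
whenever $W$ is the orthogonal complement of independent integer vectors $a_i$ of length at most $G_1$. Note that $\Gamma\geq32$ and $\Gamma\geq J_0$, and that $\abs{a\cdot v}\leq\Gamma\abs{v}$ for $\norm{a}\leq G_1$. We set
\[
R_d=\Gamma^{7d},\qquad\theta_d=\Gamma^{3-7d},\qquad\text{so that}\qquad\theta_d=\frac{\Gamma^3}{R_d},\quad\theta_{d+1}=\frac1{\Gamma^4R_d}.
\]
The approximate integer relations of $x$ span the space
\[
S_d(x)=\spn\{a\in\Z^n:\ \norm{a}\leq G_d,\ \abs{a\cdot x}\leq\theta_d\abs{x}\}.
\]
We call $x$ \emph{$d$-generic} if $x=0$ or $\dim S_d(x)\leq n-d$. Only $0$ is $(n+1)$-generic. Every $x$ is $1$-generic, since $\dim S_1(x)=n$ and \eqref{eq:P} with $W=\{0\}$ give $\abs{x}\leq\Gamma^{-3}\abs{x}$.

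\textbf{Step 2: definition of stage $d$.} Given $q\in\Z^n$, compute a reduced basis $(a_i,a_i\cdot q)$, $1\leq i\leq n$, of the lattice $\{(a,a\cdot q):a\in\Z^n\}$. We \emph{accept} $q$ if the first $n-d$ basis vectors have length at most $G_d$. In that case we put $\pi(q)=P_Wq$, where $W$ is the orthogonal complement of $a_1,\ldots,a_{n-d}$. Otherwise we put $\pi(q)=0$. This takes polynomial time.

On input $x$, stage $d$ applies Lemma \ref{lem:local} with $R=R_d$, sets $z_j=\pi(q_j)$ and computes
\begin{equation}\label{eq:stage}
\begin{gathered}
x'=x-\sum_j\lambda_jz_j,\qquad s=2\Gamma\abs{x'},\\
\mu_j=\begin{cases}(\lambda_j-s)_+&\text{if $q_j$ is accepted},\\0&\text{otherwise},\end{cases}\qquad x^+=x-\sum_j\mu_jz_j .
\end{gathered}
\end{equation}
Since $(\lambda_j-s)_+\leq\lambda_j$, Lemma \ref{lem:logic} shows that a bias-free network of size $\poly(n,\log H)$ computes these quantities and stores $z_j$ at scale $\mu_j$.

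If $x=0$, then all weights vanish and $x^+=0$. We claim that for $d$-generic $x\neq0$,
\begin{enumerate}
\item[(a)] $z_j\preceq x$ whenever $\mu_j>0$,
\item[(b)] either $x^+\sim x$, or $x^+=0$ and $z_j\sim x$ whenever $\mu_j>0$,
\item[(c)] $x^+$ is $(d+1)$-generic.
\end{enumerate}
To prove this, write $r=\abs{x}$, $u=Rx/r$ and $S=S_d(x)$. We ignore all indices with $\lambda_j=0$. By \eqref{eq:local},
\begin{equation}\label{eq:qu}
\abs{a\cdot q_j-a\cdot u}\leq2n^2\norm{a}\qquad\text{for all }a.
\end{equation}

\textbf{Step 3: all accepted points detect the same subspace.} Let $q_j$ be accepted, with vectors $a_1,\ldots,a_{n-d}$. By \eqref{eq:qu}, we have $\abs{a_i\cdot u}\leq3n^2G_d\leq\Gamma^3=\theta_dR$, so $a_i\in S$. As $x$ is $d$-generic, these vectors form a basis of $S$. Hence the detected subspace is $W=S^\perp$, independently of $j$.

By \eqref{eq:P}, $\abs{z_j-u}\leq\Gamma G_d+n+1\leq\Gamma^2$, and in particular $\abs{z_j}\leq2R$. If an integer vector $a\notin S$ has length at most $G_d$, then
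\[
\abs{a\cdot u}>\Gamma^3\geq\abs{a\cdot(z_j-u)}.
\]
Since $a\cdot z_j$ is an integer, we obtain for all $a\in\Z^n$ with $\norm{a}\leq G_d$
\begin{equation}\label{eq:signs}
\sign(a\cdot x)\,a\cdot z_j\geq1\quad\text{if }a\notin S,\qquad\qquad a\cdot z_j=0\quad\text{if }a\in S .
\end{equation}
This proves (a).

\textbf{Step 4: very close subspaces are always detected.} Suppose that there are $n-d$ independent integer vectors $a_i$ of length at most $G_{d+1}$ with $\delta:=\max_i\abs{a_i\cdot x}\leq r/R$. For $d=n$, this holds with $\delta=0$. We show that
\begin{equation}\label{eq:detect}
\text{all $q_j$ are accepted}\qquad\text{and}\qquad s\leq2\Gamma^2\delta .
\end{equation}
By \eqref{eq:qu}, the lattice vectors $(a_i,a_i\cdot q_j)$ have length at most
\[
G_{d+1}+1+2n^2G_{d+1}\leq4n^2G_{d+1}\leq4^nG_{d+1}.
\]
So $q_j$ is accepted, by Proposition \ref{prop:LLL}. Step 3 now gives $\sum_j\lambda_jz_j=P_W\sum_j\lambda_jq_j=P_Wx$. The $a_i$ lie in $S$ because $1/R\leq\theta_d$, and hence they form a basis of $S$. Thus \eqref{eq:P} yields $\abs{x'}\leq\Gamma\delta$, which proves \eqref{eq:detect}.

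\textbf{Step 5: proof of (b) and (c).} By \eqref{eq:stage},
\begin{equation}\label{eq:rest}
x^+=x'+\sum_{q_j\text{ accepted}}\min\{\lambda_j,s\}\,z_j .
\end{equation}

\textbf{Case 1:} \emph{all $\mu_j$ vanish.} Then $x^+=x$ and (b) holds. If $x$ were not $(d+1)$-generic, Step 4 would apply with $\delta\leq r/(\Gamma^4R)$. All $q_j$ would be accepted, and
\[
s\leq\frac{2r}{\Gamma^2R}<\frac{r}{J_0R}\leq\max_j\lambda_j .
\]
So some $\mu_j$ would be positive, a contradiction.

\textbf{Case 2:} \emph{some $\mu_j$ is positive and $s=0$.} Then $x'=0$, and $x^+=0$ by \eqref{eq:rest}. Moreover $x=\sum_j\mu_jz_j\in S^\perp$, so \eqref{eq:signs} shows that $z_j\sim x$ for all accepted $q_j$.

\textbf{Case 3:} \emph{some $\mu_j$ is positive and $s>0$.} For this $j$ we have $s<\lambda_j\leq r/R$, so at least one coefficient in \eqref{eq:rest} equals $s$. Let $a\in\Z^n$ with $\norm{a}\leq G_d$. By \eqref{eq:signs},
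\begin{equation}\label{eq:signs2}
\sign(a\cdot x)\,a\cdot x^+\geq s-\Gamma\abs{x'}=\frac s2\quad\text{if }a\notin S,\qquad a\cdot x^+=a\cdot x\quad\text{if }a\in S.
\end{equation}
Hence $x^+\sim x$. Next, \eqref{eq:rest} gives $\abs{x^+}\leq s/(2\Gamma)+2RJ_0s\leq3\Gamma Rs$, so that
\[
\theta_{d+1}\abs{x^+}\leq\frac{3s}{\Gamma^3}<\frac s2 .
\]
Suppose that $x^+$ is not $(d+1)$-generic. Then there are $n-d$ independent integer vectors $a_i$ of length at most $G_{d+1}$ with $\abs{a_i\cdot x^+}\leq3s/\Gamma^3$. By \eqref{eq:signs2}, they lie in $S$ and satisfy $\abs{a_i\cdot x}\leq3s/\Gamma^3\leq r/R$. Now \eqref{eq:detect} gives $s\leq6s/\Gamma<s$, a contradiction. The claim is proved.

\textbf{Step 6: composition.} We run the stages $d=1,\ldots,n$, each on the remainder $x^+$ of the previous one, and list the $nJ_0=J$ weights and nodes in this order. By (c), the last remainder is $0$, which gives (i). By (b), every nonzero remainder lies in the cell of the original input, so (a) gives (ii). The last stage with a positive weight has remainder $0$, so (b) gives (iii). All nodes with positive weight satisfy $\abs{z_j}\leq2\Gamma^{7n}$, which bounds $B$. Every part of the network is either explicit or the circuit of a fixed polynomial-time algorithm, so it can be written down in polynomial time.
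\end{proof}

\section{From discontinuous algorithms to ReLU DNNs}\label{sec:transfer}

Fix $H$ and let $B=B(n,H)$. By an \emph{algorithm of cost $T$} we mean a map $F$ from the integer vectors with $B$-bit entries to $\Q^m$ that is computed by a Boolean circuit with $T$ gates. It has \emph{denominator $D$} if all its values lie in $D^{-1}\Z^m$. No regularity is assumed. With the weights and nodes of Theorem \ref{thm:decomp}, we define
\begin{equation}\label{eq:lift}
\NN_F(x)=\sum_{j=1}^J\mu_jF(z_j),\qquad x\in\R^n .
\end{equation}
If $F$ has denominator $D$, then Lemma \ref{lem:logic}, applied to $DF$, shows that $\NN_F$ is a bias-free ReLU network of size $\poly(n,\log H,T,\log D)$.

If $h$ is a function of height $H$, then it is linear on the closure of the cell of $x$, so that $\sum_j\mu_jh(z_j)=h(x)$. Consequently, for every $b\in\R^m$,
\begin{equation}\label{eq:inherit}
b\cdot F\leq h\ \text{ on the $B$-bit integer vectors}\quad\Longrightarrow\quad b\cdot\NN_F\leq h\ \text{ on }\R^n .
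\end{equation}

\subsection{Classification as ReLU DNN}

As in \cite{DMR}, the class predicted by a network $\NN$ is $\min\argmax_i\NN_i(x)$, the first index with maximal score. The following theorem identifies the property of ENO stencil selection that makes its exact representation in \cite[Theorem 4.1]{DMR} possible, and it gives a polynomial size bound in general.

\begin{theorem}\label{thm:class}
Let $c:\R^n\to\{1,\ldots,k\}$ be onto and constant on the cells of height $H$, and suppose that it is computed on $B(n,H)$-bit integer vectors at cost $T$. There is a ReLU network $\NN$ with
\[
c(x)=\min\argmax_i\NN_i(x)\qquad\text{for all }x\in\R^n
\]
if and only if $c$ is lower semicontinuous. In that case, $\NN$ can be taken bias-free and of size $\poly(n,\log H,k,T)$.
\end{theorem}
\begin{proof}
For continuous scores, an index that is not maximal at $x$ is not maximal near $x$. So lower semicontinuity is necessary.

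Conversely, let $c$ be lower semicontinuous. Put $F_i(z)=-1$ if $c(z)>i$ and $F_i(z)=0$ otherwise, and let $\NN=\NN_F$. Let $x\neq0$. By Theorem \ref{thm:decomp}(ii) and semicontinuity, $c(z_j)\leq c(x)$ whenever $\mu_j>0$. By (iii), equality holds for at least one such $j$. Hence $\NN_i(x)<0$ for $i<c(x)$ and $\NN_i(x)=0$ for $i\geq c(x)$. At $x=0$ all scores vanish, and $c(0)=1$ because $0$ lies in the closure of every cell.
\end{proof}

\begin{remark}
Semicontinuity can be dropped if several scores may stand for the same class. Give the $j$-th node the label $jk+c(z_j)$ in place of $c(z_j)$, and form the scores as above for $1\leq i\leq(J+1)k$. By (iii), the predicted index is congruent to $c(x)$ modulo $k$ for every $x\neq0$.
\end{remark}

\subsection{Selection as ReLU DNN}

We now turn to pure ReLU networks, without an output function, and to the main result of the paper.

\begin{theorem}\label{thm:selection}
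Let $\Phi$ be an admissible problem of height $H_0$ with inputs in $\R^n$ and answers in $\R^m$, and let $H=(m+1)!\,H_0^{m+1}$. Let $F$ be an algorithm of cost $T$ and denominator $D$ with $F(z)\in\Phi(z)$ for all $B(n,H)$-bit integer vectors $z$. Then the bias-free ReLU network $\NN_F$ has size $\poly(n,m,\log H_0,T,\log D)$ and satisfies
\[
\NN_F(x)\in\Phi(x)\qquad\text{for all }x\in\R^n .
\]
\end{theorem}
\begin{proof}
Let $I(x)$ be the set of integer vectors $(a,b)$ with entries bounded by $H_0$ such that $a\cdot x+b\cdot y\geq0$ for all $y\in\Phi(x)$.

\textbf{Step 1.} We show that
\begin{equation}\label{eq:fibre}
\Phi(x)=\{y:\ a\cdot x+b\cdot y\geq0\ \text{ for all }(a,b)\in I(x)\}.
\end{equation}
For fixed $x$, the equations $a\cdot x+b\cdot y=0$ of height $H_0$ with $b\neq0$ form an arrangement of affine hyperplanes in $\R^m$. The set $\Phi(x)$ is a closed convex union of relatively open faces of this arrangement, so it is a polyhedron. Its affine hull $A$ is that of a face of maximal dimension in $\Phi(x)$, and is therefore an intersection of hyperplanes of the arrangement.

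The relative boundary of $\Phi(x)$ is covered by faces of lower dimension. Each of these lies in a hyperplane of the arrangement that does not contain $A$. Hence every facet of $\Phi(x)$ is covered by finitely many such hyperplanes, and so is contained in one of them. That hyperplane meets $A$ in the affine hull of the facet. Thus $I(x)$ contains equations for $A$ and an inequality for every facet, which proves \eqref{eq:fibre}.

\textbf{Step 2.} By Lemma \ref{lem:elim}, the projection to $\R^n$ of a cell of height $H_0$ in $\R^{n+m}$ is a union of cells of height $H$. So if $\tilde x\sim x$, the same cells of the graph of $\Phi$ lie over $x$ and over $\tilde x$. The set $I(x)$ is determined by the signs on these cells, and hence $I(\tilde x)=I(x)$.

\textbf{Step 3.} Let $(a,b)\in I(x)$ and $\mu_j>0$. The points $x_k=z_j+x/k$ satisfy $x_k\sim x$ and $x_k\to z_j$. By lower semicontinuity, there are $y_k\in\Phi(x_k)$ with $y_k\to F(z_j)$. Step 2 gives $a\cdot x_k+b\cdot y_k\geq0$, and in the limit $a\cdot z_j+b\cdot F(z_j)\geq0$. Multiplying by $\mu_j$ and summing, we obtain $a\cdot x+b\cdot\NN_F(x)\geq0$. Now \eqref{eq:fibre} completes the proof.
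\end{proof}

The network does not use any description of $\Phi$. It therefore satisfies \emph{simultaneously} all admissible guarantees of height $H_0$ that $F$ satisfies. The theorem also has a converse.

\begin{corollary}\label{cor:iff}
Let $\Phi_n$ be admissible problems with inputs in $\R^n$, for which $m$ and $\log H_0$ are polynomially bounded in $n$. The following are equivalent.
\begin{enumerate}
\item ReLU networks of size polynomial in $n$ solve $\Phi_n$ on all of $\R^n$.
\item There are integers $D_n\geq1$ of polynomial bit length and, for every $B$, Boolean circuits of size polynomial in $n$ and $B$ that solve $\Phi_n$ on the $B$-bit integer vectors with denominator $D_n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:selection} shows that (2) implies (1). A network of size $S$ can be evaluated on $B$-bit integers in time $\poly(S,B)$. The product of the denominators of its coefficients is at most $2^S$ and is a common denominator of these values.
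\end{proof}

\begin{remark}
For single-valued $\Phi$, this is the exact representation of a given continuous function, as studied in \cite{HS,HL,VEF}, and we claim no priority for that case. The set-valued case covers guarantees that refer to intractable quantities. For instance, let $F$ be the length of the Christofides tour \cite{Chr} for the metric travelling salesman problem, and take $H=1$. If $x$ is nonnegative and satisfies the triangle inequalities, then so do its nodes. The optimal length $\mathrm{opt}$ is a function of height $1$. Hence $\mathrm{opt}(x)\leq\NN_F(x)\leq\frac32\mathrm{opt}(x)$ for all real metrics $x$.
\end{remark}

\subsection{Robust recovery as ReLU DNN}

A \emph{model of height $H_0$} is a nonempty union $\Sigma\subset\R^n\times\R^m$ of cones of height $H_0$. We think of $(v,w)\in\Sigma$ as a pair of exact data and the quantity to be recovered. Let $\norm{\cdot}_X$ and $\norm{\cdot}_Y$ be arbitrary norms on $\R^n$ and $\R^m$ that lie between $H_0^{-1}\abs{\cdot}$ and $H_0\abs{\cdot}$. A decoder $F$ is \emph{robust} if
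\begin{equation}\label{eq:robust}
\norm{F(x)-w}_Y\leq\norm{x-v}_X\qquad\text{for all inputs $x$ and all }(v,w)\in\Sigma .
\end{equation}
The robustness constant has been absorbed into $\norm{\cdot}_X$. Estimates of this type underlie instance optimality, \cite{CDD,BDPPG}. In the next theorem, the decoder may return arbitrary fractions and the norms need not be polyhedral.

\begin{theorem}\label{thm:recovery}
Let $\Sigma$ and the norms be as above, let $0<\epsilon\leq1$, and suppose that for some integer $D\geq1$
\begin{equation}\label{eq:denominator}
(v,w)\in\Sigma\ \text{ and }\ v\in\Z^n\quad\Longrightarrow\quad Dw\in\Z^m .
\end{equation}
There is $B\leq\poly(n,m,\log H_0,\log\epsilon^{-1})$ with the following property. From every algorithm $F$ of cost $T$ that satisfies \eqref{eq:robust} on the $B$-bit integer vectors, one obtains a bias-free ReLU network $\NN$ of size $\poly(n,m,\log H_0,\log\epsilon^{-1},T,\log D)$ with
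\begin{equation}\label{eq:robustN}
\norm{\NN(x)-w}_Y\leq(1+\epsilon)\norm{x-v}_X\qquad\text{for all }x\in\R^n,\ (v,w)\in\Sigma .
\end{equation}
Conversely, if a ReLU network of size $S$ satisfies \eqref{eq:robustN}, then \eqref{eq:denominator} holds with some $D\leq2^S$.
\end{theorem}
\begin{proof}
For the converse, note that \eqref{eq:robustN} forces $\NN(v)=w$ on $\Sigma$, and argue as in Corollary \ref{cor:iff}. For the main statement, put $E=\lceil10/\epsilon\rceil$ and $\eta=1/E$.

\textbf{Step 1: rounding.} By Lemma \ref{lem:elim}, the projection $\Sigma_0$ of $\Sigma$ to $\R^n$ is a union of cones of height $H_1=(m+1)!\,H_0^{m+1}$. Let $L=nH_0^2H_1E$, and let $\tilde F(z)$ be obtained by rounding each entry of $F(z)$ to a nearest multiple of $1/(DL)$.

If the integer vector $z$ lies in $\Sigma_0$, then $F(z)\in D^{-1}\Z^m$ by \eqref{eq:robust} and \eqref{eq:denominator}, so $\tilde F(z)=F(z)$. Otherwise, $z$ violates an inequality of each cone of $\Sigma_0$ by at least $1$. Then $\norm{z-v}_X\geq1/(nH_0H_1)$ for all $v\in\Sigma_0$, whereas $\norm{\tilde F(z)-F(z)}_Y\leq H_0/L$. In both cases,
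\begin{equation}\label{eq:rounded}
\norm{\tilde F(z)-w}_Y\leq(1+\eta)\norm{z-v}_X\qquad\text{for all }(v,w)\in\Sigma .
\end{equation}

\textbf{Step 2: polyhedral norms.} Let $Q=(n+m)H_0E$, and let $\mathcal{C}_X$ be the set of $c\in Q^{-1}\Z^n$ with $c\cdot v\leq\norm{v}_X$ for all $v$. Its elements satisfy $\abs{c}\leq H_0$. Given $v$, choose $c_0$ of dual norm one with $c_0\cdot v=\norm{v}_X$, and round $(1-\eta)c_0$ to $Q^{-1}\Z^n$. The rounding error has dual norm at most $nH_0/Q\leq\eta$, so the result lies in $\mathcal{C}_X$. It follows that
\begin{equation}\label{eq:polynorm}
(1-2\eta)\norm{v}_X\leq\max_{c\in\mathcal{C}_X}c\cdot v\leq\norm{v}_X .
\end{equation}
We define $\mathcal{C}_Y$ in the same way, and it has the same property.

\textbf{Step 3: transfer.} Let $\kappa=(1+\eta)/(1-2\eta)=(E+1)/(E-2)$. For $b\in\mathcal{C}_Y$, put
\[
h_b(x)=\inf_{(v,w)\in\Sigma}\Big(b\cdot w+\kappa\max_{c\in\mathcal{C}_X}c\cdot(x-v)\Big).
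\]
By \eqref{eq:rounded} and \eqref{eq:polynorm}, we have $b\cdot\tilde F(z)\leq h_b(z)$. In particular, $h_b(0)>-\infty$. Lemma \ref{lem:envelope} applies to $Q(E-2)h_b$ with $G=Q(E+1)H_0$. So all $h_b$ are functions of one height $H$, which depends only on $n,m,H_0,\epsilon$ and satisfies $\log H\leq\poly(n,m,\log H_0,\log\epsilon^{-1})$.

We take $B=B(n,H)$ and $\NN=\NN_{\tilde F}$. By \eqref{eq:inherit},
\[
b\cdot\NN(x)\leq h_b(x)\leq b\cdot w+\kappa\norm{x-v}_X\qquad\text{for all }x\in\R^n,\ (v,w)\in\Sigma .
\]
Maximizing $b\cdot(\NN(x)-w)$ over $b\in\mathcal{C}_Y$ gives \eqref{eq:robustN}, because $(1+\eta)/(1-2\eta)^2\leq1+10\eta$ for $0\leq\eta\leq1/10$.
\end{proof}

\begin{remark}
Condition \eqref{eq:denominator}, with $D$ of polynomial bit length, does not follow from the existence of an efficient decoder. Let $\Sigma$ consist of the rays through $((1,q),1/q)$ for $q=1,\ldots,2^b$. The Lipschitz function $F(x)=x_1^2/\abs{x}$ is a robust decoder for $\norm{\cdot}_X=3\abs{\cdot}$. However, $D$ must be divisible by all integers up to $2^b$, so every ReLU network that is exact on $\Sigma$ has size exponential in $b$.
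\end{remark}

\section{Applications}\label{sec:applications}

\subsection{ENO and ENO-SR interpolation}

When the algorithm is itself piecewise linear and scalar, the network inherits even non-polyhedral bounds, and it differs from the algorithm only near a change of branch.

\begin{proposition}\label{prop:PL}
Let $F:\R^n\to\R$ satisfy $F(x)=c_\sigma\cdot x/D$ on each cell $\sigma$ of height $H_0$, where $c_\sigma\in\Z^n$, $D\geq1$ is an integer, and $\abs{c_\sigma},D\leq H_0$. Let $K\geq nH_0$ be an integer. For a suitable $H$ with $\log H\leq\poly(n,\log K)$, the network \eqref{eq:lift} satisfies
\begin{equation}\label{eq:sandwich}
\inf_{v}\big(F(v)+K\abs{x-v}\big)\leq\NN_F(x)\leq\sup_v\big(F(v)-K\abs{x-v}\big)\qquad\text{for all }x\in\R^n.
\end{equation}
If $K\geq nH_0(1+2/\delta)$ and $F$ is linear on $\{v:\abs{v-x}\leq\delta\abs{x}\}$, then $\NN_F(x)=F(x)$.
\end{proposition}
\begin{proof}
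The closure $\Sigma$ of the graph of $F$ is a union of cones of height $H_0$. Since $\abs{F(v)}\leq nH_0\abs{v}$, both bounds in \eqref{eq:sandwich} vanish at $x=0$. By Lemma \ref{lem:envelope} with $b=\pm1$ and $\mathcal{C}=\{\pm Ke_i\}$, they are functions of a height $H$ as stated. They enclose $F$, so by \eqref{eq:inherit} they enclose $\NN_F$.

For the last claim, we have $\abs{F(v)-F(x)}\leq nH_0\abs{v-x}$ inside the ball. Outside it,
\[
\abs{F(v)-F(x)}\leq nH_0(\abs{v-x}+2\abs{x})\leq K\abs{v-x}.
\]
So both bounds equal $F(x)$.
\end{proof}

Let $t_1,\ldots,t_n$ be consecutive points of a uniform grid of width $h$, let $t^*$ be the midpoint of the central interval, and write $\mathcal{S}f=(f(t_i))_i$. Let $F(\mathcal{S}f)$ be the prediction of $f(t^*)$ by ENO interpolation of order $p$, with $n=2p-2$, or by the second-order ENO-SR method of \cite[Section 3.2]{DMR}, with $p=2$ and $n=10$. We consider error bounds of the form
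\begin{equation}\label{eq:enobound}
\abs{F(\mathcal{S}f)-f(t^*)}\leq Ch^p\sup\abs{f^{(p)}}\qquad\text{for all }f\in\mathcal{F},\ h>0 .
\end{equation}
Here $\mathcal{F}$ is a class of piecewise smooth functions that is closed under adding compactly supported $C^p$ functions, and the supremum is taken away from the singular points of $f$. Examples are ENO on smooth functions, and ENO-SR on continuous functions with one jump in the derivative, \cite[Theorem 3.3]{DMR}.

\begin{corollary}\label{cor:eno}
Let $F$ be one of these predictions, and let $C\geq1$ and $0<\delta<1$. There is a bias-free ReLU network $\NN$ of size $\poly(p,\log C,\log\delta^{-1})$, independent of $h$, with the following properties.
\begin{enumerate}
\item Every bound \eqref{eq:enobound} with constant $C$ that holds for $F$ also holds for $\NN$.
\item $\NN(x)=F(x)$ whenever the procedure selects the same stencil for all data within distance $\delta\abs{x}$ of $x$.
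\end{enumerate}
\end{corollary}
\begin{proof}
Both procedures are independent of $h$, run in polynomial time, and branch only on signs of integer linear forms of height $2^{O(p)}$. For ENO-SR, note that the position of $t^*$ relative to the intersection of two lines is determined by the signs of the differences of their slopes and of their values at $t^*$. The Lagrange coefficients at $t^*$ have the common denominator $2^{p-1}(p-1)!$ and polynomial bit length. So Proposition \ref{prop:PL} applies with $\log H_0\leq\poly(p)$.

Let $\varphi(t)=(1-4t^2)_+^{p+1}$, so that $\sup\abs{\varphi^{(p)}}\leq2^{\poly(p)}$. Let $K$ be the smallest integer that is at least $nH_0(1+2/\delta)$ and at least $C\sup\abs{\varphi^{(p)}}$. Then $\NN=\NN_F$ satisfies (2). Given $f\in\mathcal{F}$ and $v\in\R^n$, the function
\[
g(t)=f(t)+\sum_i\big(v_i-f(t_i)\big)\,\varphi\big((t-t_i)/h\big)
\]
lies in $\mathcal{F}$ and satisfies $\mathcal{S}g=v$ and $g(t^*)=f(t^*)$. The bumps do not overlap, so \eqref{eq:enobound} for $g$ gives
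\[
\abs{F(v)-f(t^*)}\leq Ch^p\sup\abs{f^{(p)}}+K\abs{v-\mathcal{S}f}.
\]
Inserting this into \eqref{eq:sandwich} with $x=\mathcal{S}f$ proves (1).
\end{proof}

Thus the additive error in \cite[Theorem 5.4]{DMR} is not forced by continuity.

\begin{remark}
Structural properties are inherited as well. Apply \eqref{eq:lift} to the map from all cell averages on a uniform grid to all interface values of the ENO reconstruction. For each node $z$, the jump of the reconstruction at an interface is zero or has the sign of $z_{i+1}-z_i$, by the sign property of \cite{FMT}. By Theorem \ref{thm:decomp}(ii), the network then has the sign property for all real data.
\end{remark}

\subsection{Sparse recovery}

For $f\in\R^m$, let $\sigma_k(f)_1$ be the $\ell^1$ distance from $f$ to the vectors with at most $k$ nonzero entries. Here the model has exponentially many pieces, so the size of the network is the whole difficulty.

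\begin{corollary}\label{cor:cs}
There are absolute constants $C,c>0$ with the following property. Let $1\leq k\leq m/26$ and $Ck\log(em/k)\leq n\leq m$, and let $M\in\{-1,1\}^{n\times m}$ be uniformly random. With probability at least $1-3e^{-cn}$, there is a bias-free ReLU network $\NN$ of size $\poly(m)$ such that
\[
\norm{\NN(Mf+\xi)-f}\leq C\Big(\frac{\sigma_k(f)_1}{\sqrt k}+\frac{\norm{\xi}}{\sqrt n}\Big)\qquad\text{for all }f\in\R^m,\ \xi\in\R^n .
\]
In particular, $\NN(Mf)=f$ for every $k$-sparse $f$.
\end{corollary}
\begin{proof}
Let $s=2k$ and $\Sigma=\{(Mg,g):g\text{ is $s$-sparse}\}$, a model of height $1$.

\textbf{Step 1: a decoder.} With probability at least $1-2e^{-cn}$, the matrix $M/\sqrt n$ has restricted isometry constant $\delta_{13s}<1/6$, \cite[Theorem 9.2]{FR}. In that case, the result $F(x)$ of $12s$ steps of orthogonal matching pursuit satisfies $\norm{x-MF(x)}\leq C_0\norm{x-Mg}$ for all $x$ and all $s$-sparse $g$, with an absolute constant $C_0$, see \cite{Zhang} and \cite[Theorem 6.25]{FR}. As $F(x)-g$ is $13s$-sparse, we obtain
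\[
\norm{F(x)-g}\leq C_1\norm{x-Mg}/\sqrt n .
\]
This is \eqref{eq:robust}, with $H_0\leq\poly(m)$. On integer inputs, $F$ can be computed exactly in polynomial time.

\textbf{Step 2: the denominator.} Fix $s$ columns of $M$, and take two disjoint groups of $n'=\lfloor n/2\rfloor$ rows. Over a field of characteristic other than $2$, a subspace of dimension $j$ contains at most $2^j$ sign vectors, since its elements are determined by $j$ of their coordinates. Hence a random $n'\times s$ sign matrix has rank less than $s$ with probability at most $2^{s-n'}$.

Outside an event of this probability, the first group therefore contains a nonzero $s\times s$ minor $\Delta$. Since $\abs{\Delta}\leq s!$, it has at most $s^2$ prime factors. The second group is independent of the first. Outside an event of probability $s^22^{s-n'}$, it has rank $s$ modulo every odd prime factor of $\Delta$. The greatest common divisor of all $s\times s$ minors of the chosen columns is then a power of two, and it divides $D=2^{s^2}$. The probability that this fails for some choice of columns is at most
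\[
(em/s)^s(1+s^2)\,2^{s-n'}\leq e^{-cn},
\]
if $C$ is large and $c$ is small. Now let $g$ be supported on the chosen columns, with $Mg\in\Z^n$. By Cramer's rule, $\Delta'g\in\Z^m$ for each of their $s\times s$ minors $\Delta'$. So $Dg\in\Z^m$, which is \eqref{eq:denominator}.

\textbf{Step 3: conclusion.} Theorem \ref{thm:recovery} with $\epsilon=1$ gives a network with $\norm{\NN(x)-g}\leq2C_1\norm{x-Mg}/\sqrt n$ for all $x\in\R^n$ and all $s$-sparse $g$. Split $f$ into blocks $f_1,f_2,\ldots$ of $k$ entries, in order of decreasing magnitude, and take $g=f_1+f_2$. Then
\[
\sum_{j\geq3}\norm{f_j}\leq\frac1{\sqrt k}\sum_{j\geq2}\norm{f_j}_1=\frac{\sigma_k(f)_1}{\sqrt k}.
\]
This bounds $\norm{f-g}$ and, up to the factor $\sqrt{7/6}$, also $\norm{M(f-g)}/\sqrt n$. The triangle inequality with $x=Mf+\xi$ completes the proof.
\end{proof}

\section{Discussion}

We asked whether a ReLU network of moderate size can keep the guarantees of an algorithm that it is unable to compute. For scale-invariant polyhedral problems with short integer coefficients that satisfy the hypotheses of Michael's theorem, the answer is complete. Networks of polynomial size exist exactly when the problem can be solved on integers by small Boolean circuits with a short common denominator. The exact classifiers and approximate interpolants of \cite{DMR} thus belong to a general phenomenon, and the same construction applies to algorithms that have nothing to do with stencils.

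The results are about expressivity in exact arithmetic. The polynomials in our bounds have high degree, and we make no claim about training. The networks satisfy the error estimates of the algorithm, including its robustness to noise, but their global Lipschitz constants may be exponentially large. Our method also depends on rational coefficients, so it does not cover arbitrary real grids or Gaussian measurement matrices. It would be interesting to know whether the Lipschitz constant can be controlled as well, and whether small networks with real weights exist in those cases.

\appendix

\section{Proofs of the auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:elim}]
Write the inequalities as $a_i\cdot x+b_i\cdot w\geq0$, with strict inequality for $i\in I$. Let
\[
U=\Big\{u\geq0:\ \sum_iu_ib_i=0\Big\}.
\]
By Motzkin's transposition theorem \cite[Corollary 7.1k]{Sch}, $x$ lies in the projection if and only if $\sum_iu_ia_i\cdot x\geq0$ for all $u\in U$, with strict inequality when the support of $u$ meets $I$. It suffices to impose this on the extreme rays of the pointed cone $U$.

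The support of an extreme ray indexes a minimal linearly dependent set of the $b_i$, so it has at most $l+1$ elements. By Cramer's rule, the ray is generated by a vector whose entries are, up to sign, minors of order at most $l$ of the matrix $(b_i)_i$. These are integers bounded by $l!\,G^l$. Hence $\sum_iu_ia_i$ is an integer vector with entries bounded by $(l+1)!\,G^{l+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:envelope}]
There are finitely many cones of height $G$, so $h=\min_\nu h_\nu$, where $h_\nu$ is the infimum over a single cone $\Sigma_\nu$. Each $h_\nu$ is an infimum of functions with a common Lipschitz constant and is finite at $0$. So it is finite and continuous everywhere.

Consider the set of $(x,t,v,w)$ with $(v,w)\in\Sigma_\nu$ and $t\geq b\cdot w+c\cdot(x-v)$ for all $c\in\mathcal{C}$. By Lemma \ref{lem:elim}, its projection to $(x,t)$ is defined by inequalities $\alpha t\geq a\cdot x$ with integer coefficients bounded by $\Delta=(n+m+1)!\,G^{n+m+1}$. Being closed, this projection is the epigraph of $h_\nu$. Since $h_\nu$ is finite, all nontrivial inequalities have $\alpha>0$, and $h_\nu$ is the maximum of the corresponding forms $a\cdot x/\alpha$.

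The order of two such forms is determined by the sign of $(\alpha'a-\alpha a')\cdot x$, which is constant on each cell of height $2\Delta^2$. So $h$ agrees with a single linear form on each of these cells.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
For $k=0$, take the identity. Otherwise, let $A$ be the matrix with rows $a_i$. Its reduced row echelon form depends only on $W$. Multiply it by the least common denominator of its entries to obtain an integer matrix $A'$. By \cite[Corollary 5.3a]{Sch}, a deterministic polynomial-time algorithm finds a unimodular matrix $U$ such that $A'U$ is in Hermite normal form. The last $n-k$ columns of $U$ then span $W$, and
\[
P_W=U\begin{pmatrix}0&0\\0&I_{n-k}\end{pmatrix}U^{-1}
\]
is an integer projection onto $W$ that depends only on $W$. As it is computed in polynomial time, its entries are bounded by $2^{\poly(n,\log G)}$.

The $k$ singular values of $A$ are at most $\sqrt n\,G$, and their product is $\det(AA^\top)^{1/2}\geq1$. Hence the component $v_\perp$ of $v$ orthogonal to $W$ satisfies $\norm{v_\perp}\leq(\sqrt n\,G)^{n-1}\norm{Av}$. The claim follows from $v-P_Wv=v_\perp-P_Wv_\perp$.
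\end{proof}

\end{document}
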